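# Crash-Tolerant MapReduce with Constant Overhead under Polylogarithmic Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a MapReduce step with total work $w$, data volume $m$, and at most $\hat w$ work and $\hat m$ data per call. Sanders showed that $p$ reliable processors can execute it with local work $O(w/p+\hat w+\log p)$ and bottleneck communication volume $O(m/p+\hat m+\log p)$. We show that the leading terms survive when an adaptive adversary crashes any fixed fraction of the processors, say 99%, and erases their memory. Our randomized algorithm needs local work $O(w/p+\hat w\,\mathrm{polylog}(pw))$, volume $O(m/p+\hat m\,\mathrm{polylog}(pw))$, and polylogarithmically many supersteps. It treats mapper and reducer as deterministic black boxes. It uses no master, stable storage, failure detector, or machine-wide agreement. We assume a synchronous machine, erasure-coded input and output, known upper bounds on the four parameters, and access to public random functions and fixed expander graphs.

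## 1 Introduction

A MapReduce step [8] applies a function $\mu$ to every element of a multiset, groups the resulting key–value pairs by key, and applies a function $\rho$ to every group. Much of its appeal is that the system takes care of load balancing and of failures.

Sanders [19] determined what the first of these services costs. Let $w$ be the total time of all calls and $\hat w$ the time of the longest one. Let $m$ be the number of words in the input, the pairs and the output, and let $\hat m$ be the largest number of words that one call consumes or produces. Then $p$ processing elements (PEs) need expected local work $O(w/p+\hat w+\log p)$ and bottleneck communication volume $O(m/p+\hat m+\log p)$. He left the tolerance of PE failures as an open problem.

The obstacle is that a PE that communicates $O(m/p)$ words can share its data with only that many other PEs. If $m\ll p^2$, an adversary can crash all of them. Known simulations for such adversaries spread each piece of data over all PEs, and pay $\Omega(p)$ words per PE as well as a superconstant factor. The survivors also cannot simply agree on what was lost, since consensus takes polynomially many rounds. We show that neither the $\Omega(p)$ term nor a superconstant factor on the leading terms is necessary.

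**The machine.** The PEs work in BSP supersteps whose lengths are fixed in advance. *Local work* is the sum over all supersteps of the largest computation time of a PE. *Bottleneck volume* is the corresponding sum for words sent or received.

The adversary sees all data and all random choices made so far, and may crash a PE at any moment. That PE loses its memory, and an arbitrary subset of its messages from the current superstep arrives. Messages addressed to it are discarded and count only for the sender. It may be restarted, empty, at the beginning of a later MapReduce step. A PE may also stop by itself, with the same effect, for example after receiving a prescribed number of words.

We make four assumptions.

* **(A1)** For a known constant $\gamma>0$, the adversary leaves at least $\gamma p$ PEs running throughout any two consecutive MapReduce steps. Storing the input counts as step 0. In particular, any $(1-\gamma)p$ PEs may crash for good.
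* **(A2)** The functions $\mu$ and $\rho$ are deterministic. A call of $\rho$ consumes all pairs with its key, and its result and time bound do not depend on their order. Calls read their input and write their output, so $m=O(w)$ and $\hat m=O(\hat w)$. The four parameters are known upper bounds. The costs of individual calls are unknown.
* **(A3)** As in [19], hash functions are truly random and independent of the input. The adversary knows them. The PEs can also find neighbors in constant time in some graphs that are fixed in advance and do not depend on the data.
* **(A4)** The input is *safe*. This is an erasure-coded format of $O(m+p\hat m\,\mathrm{polylog}(pw))$ words, defined in Section 8. Without some encoding, the first crash would destroy input.

**Theorem 1.** *There is an absolute constant $c$ for which the following holds. Consider a sequence of MapReduce steps with parameters $w_t,\hat w_t,m_t,\hat m_t$, and assume (A1)–(A4). Let $L=\lceil C\log_2(2p\sum_t w_t)\rceil$ for a sufficiently large constant $C$. Then the sequence can be executed with local work and bottleneck volume*

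$$O\Big(\sum_t\Big(\frac{w_t}{p}+\hat w_tL^c\Big)\Big)\quad\text{and}\quad O\Big(\sum_t\Big(\frac{m_t}{p}+\hat m_tL^c\Big)\Big),\tag{1}$$

*using at most $L^c$ supersteps per MapReduce step. With probability at least $1-2^{-L}$, every step leaves its complete and exact output in safe form. The hidden constants depend on $\gamma$.*

Thus crashes cost only a constant factor once $w\ge p\hat wL^c$ and $m\ge p\hat mL^c$. For calls of constant size, polylogarithmically many words per PE suffice.

Sections 2 and 3 review earlier work and lower bounds. Section 4 replaces the PEs by virtual processors of which at most $p$ fail, however many there are. It also removes the need for load balancing, since an overloaded PE can simply stop. Section 5 processes almost all the data with constant overhead. For the remainder we can afford polylogarithmic overhead, but we must be exact. To this end, Section 6 builds a shared memory that works for almost all virtual processors, and Section 7 uses it to finish every job. Section 8 combines the two parts and makes the output safe again.

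## 2 Related Work

The original MapReduce system [8] relies on a master and a replicated file system. Hespe et al. [11] obtain very small overhead in main memory by keeping messages at both sender and receiver. This suits isolated failures, but two copies do not withstand our adversary. Kontogiannis et al. [14] simulate BSP computations under a stochastic fault model.

The closest results concern the congested clique with a constant fraction of adversarial crashes. Following Censor-Hillel and Soto [7], Censor-Hillel et al. [6] simulate $T$ rounds in $T^2\,2^{O(\sqrt{\log p}\log\log p)}$ rounds. Fischer and Gelles [9] improve this to $O(T^2\log p+T\log^2p)$, and to $O(T\log^2 p)$ for states of $O(p)$ words. These algorithms are deterministic and keep their data encoded. In our terms, they pay at least a factor $\log^2p$, and each round allows $\Theta(p)$ words per PE. Theorem 1 avoids both costs, at the price of randomization and polylogarithmic slack.

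Spielman [20] and Anshu et al. [3] protect circuits against errors, a harder kind of fault. Their overhead is superconstant, they tolerate a vanishing fraction of adversarial faults, and they do not handle black boxes. Robust PRAM simulations in the line of Kanellakis and Shvartsman [12] assume a reliable shared memory.

We build on several known ideas:

* Committees go back to Bracha [5], and King et al. [13] arrange them in hierarchies using samplers. Information dispersal is due to Rabin [18].
* Our memory iterates the encoding of Alon, Edmonds and Luby [1] along a multibutterfly, whose fault tolerance was studied by Leighton and Maggs [16]. Kumar and Mon [15] also nest codes with a small loss of rate per level.
* Progress trees come from [12]. Doubling the replication of unfinished jobs appears in [6, 9].
* Our parity checks are decoded by peeling, as in [17].
* Sanders [19] lets PEs go on strike to balance their output.

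## 3 Lower Bounds

Even without crashes, there are inputs that need local work $\Omega(w/p+\hat w)$ and volume $\Omega(m/p+\hat m)$ [19]. So the leading terms in (1) are optimal.

Some factor on $\hat w$ is also necessary, by a known argument [10, 12]. Take $p$ calls, each of which occupies one PE for an uninterrupted time $\hat w$. Cut time into windows of length $\hat w/2$. A call can finish in a window only if it is already running when the window begins. At that moment, among the $s$ calls it has kept unfinished, the adversary selects the $\lfloor s/\log p\rfloor$ calls with the fewest PEs. It crashes these at most $p/\log p$ PEs. It can continue for $\Theta(\log p/\log\log p)$ windows using $o(p)$ crashes. Hence the local work is $\Omega(\hat w\log p/\log\log p)$, although $w/p=\hat w$.

Finally, consensus against our adversary needs $\Omega(\sqrt{p/\log p})$ rounds in expectation [4]. An algorithm with polylogarithmically many supersteps must therefore work while the PEs disagree about who has crashed and which jobs are finished.

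## 4 Committees and Strikes

We describe one MapReduce step and write $1..k$ for $\{1,\dots,k\}$. Words have $\Theta(L)$ bits. Set

$$\eta=L^{-3},\qquad d=L^7,\qquad q\approx L^a,\qquad N\approx pq^3,$$

where $q$ and $N$ are rounded up to powers of two. The notation $\tilde O$ hides a factor $L^{O(1)}$ **whose exponent does not depend on $a$**. In the end we choose the constant $a$ so large that $q$ dominates all these factors. We then choose $C$ so large that $L$ exceeds every constant we meet and all numbers of active nodes and words stay below $2^{L-1}$.

"With high probability" means with probability at least $1-2^{-2L}$. Each step relies on $\tilde O(1)$ such events, which gives the probability in Theorem 1. We often leave this qualification implicit. For independent $Y_i\in[0,y]$, the Chernoff bound gives

$$\Pr\Big[\sum Y_i\ge 2\sum \mathbb E Y_i+\lambda y\Big]\le e^{-\lambda}.\tag{2}$$

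For every name $x$ of $O(L)$ bits and every $g\le 2^{2L}$, a random function provides a *sample* $\Gamma(x,g)$ of $d$ independent uniform elements of $1..g$.

**Lemma 2.** *With high probability, the following holds for all $g$ and all $S\subseteq1..g$ of density $\sigma\ge\eta$. Fewer than $\eta g$ names have fewer than $\sigma d/2$ sample elements in $S$.*

*Proof.* One name fails with probability at most $e^{-\sigma d/8}\le e^{-L^4/8}$. Let $r=\lceil\eta g\rceil$. Some $r$ names fail for some $S$ with probability at most
$$2^g\,2^{O(Lr)}e^{-rL^4/8}\le\big(2^{L^3+O(L)}e^{-L^4/8}\big)^r.$$
Now sum over $g$. ∎

**Nodes.** A *node* is a virtual processor with a name $x$. It is run by the committee $\Gamma(x,p)$, which has $d$ seats. Nodes $1..N$ are the *residents*. They are always active, and their committees are among the fixed graphs of (A3). Any other node becomes active when it receives a message.

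In a round, each committee member performs the node's computation and sends each outgoing message to all members of the recipient's committee. Then, for $d$ supersteps, the members of each committee send one another all incoming messages they know. If some member survives, there is one such superstep in which no member stops, so all survivors obtain the same inbox. A node therefore behaves like one processor that crashes when its last member stops. The overhead is a factor $\tilde O(1)$.

The same flooding passes the state of a resident to restarted members at the beginning of a step. A resident whose state is lost starts empty. Flooding also provides fresh coins: each member proposes a random string, and the node uses the first proposal in its inbox. The adversary can thus choose among at most $d$ independent strings.

Call a PE *steady* if it runs throughout this step and the previous one. Suppose for now that at least $\gamma p/2$ PEs are steady. A node is *live* if at least $\gamma d/4$ of its seats are steady, and *dead* otherwise. These notions are used only in the analysis, and a dead node follows the protocol until it crashes. By Lemma 2,

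$$\text{at most } p \text{ nodes are dead.}\tag{3}$$

**Strikes.** The *demand* of a PE in a superstep is the work it would have if nobody stopped in that superstep. Our analysis will give numbers $V_s$, known in advance, that bound the total demand in superstep $s$ whenever $\gamma p/2$ PEs are steady. We call

$$V=\Big(\sum_s\sqrt{V_s}\Big)^2$$

the *work cost*. The *volume cost* is defined in the same way. By Cauchy–Schwarz, $k$ procedures together cost at most $k$ times the sum of their costs.

Give each PE the work budget $8\sqrt{V_sV}/(\gamma p)$ in superstep $s$, and the analogous volume budget. A PE that would exceed a budget *goes on strike*: it stops, and rejoins empty in the next MapReduce step.

**Lemma 3.** *With work cost $V$ and volume cost $V'$, the local work is $O(V/p)$ and the bottleneck volume is $O(V'/p)$. At most $\gamma p/4$ PEs go on strike, and at least $\gamma p/2$ PEs are steady.*

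*Proof.* The work budgets sum to $8V/(\gamma p)$. As long as the demand bounds hold, at most $(\gamma p/8)\sqrt{V_s/V}$ PEs exceed the work budget of superstep $s$. These numbers sum to $\gamma p/8$. The same holds for volume.

To see that the demand bounds hold, consider a run without budgets. Its adversary also stops the would-be strikers, up to the first superstep that violates a bound, and stops nobody from then on. By (A1) and induction over the steps, at least $\gamma p-2\gamma p/4$ PEs are steady in this run. Hence there is no violating superstep. ∎

From now on we only have to bound total demand. It does not matter how unevenly the demand is distributed.

## 5 Processing Almost All the Data

We use the following result of Alon and Luby [2]. For every constant stretch factor, there is an erasure code with linear encoding and decoding time that recovers the message from any part of the codeword of twice the message length. We apply it to all bit positions of the words in parallel. With stretch $8/\gamma$, a string of $z$ words becomes $d$ pieces of total size $O(z+d)$, and any $\gamma d/4$ pieces recover it.

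A resident *holds* a string as a *packet* if its running members have received their pieces and the node has recorded this. The packets of live nodes can be decoded. A node can pack a string it knows, or unpack a packet by flooding the pieces, at cost $\tilde O(z)$.

To avoid this overhead, we let single PEs, called *leaders*, work on packets. A leader *delivers* a packet by sending the pieces, and a completion message to the node in the next superstep. If that message arrives, all pieces have been sent. Let $\beta=1-\gamma^2/4$. Each of the following two procedures makes $O(L)$ trials, enough that $\beta^{\text{trials}}\le1/N$. New random functions choose the leaders in each trial.

**Packet jobs.** A packet job computes $O(1)$ packets for its owner from packets held by residents. It starts only if all its inputs are held. In each trial until it is completed, its leader collects the pieces, decodes them, computes, and delivers the result.

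**Exchange.** An *item* consists of a source in $1..N$, an index, a destination in $1..N$, and a payload. Each participating source holds its undelivered items, its *rest*, as a packet. A trial proceeds as follows.

1. The leader of each source decodes the rest and sends each item to the leader of its destination.
2. That leader separates the items using a perfect hash table for the destinations it serves. It delivers one packet to each destination.
3. In a later superstep, it acknowledges the items to their senders.
4. The leader of the source delivers the unacknowledged items as the new rest.

**Lemma 4.** *(a) Suppose each resident owns $O(1)$ packet jobs and supplies $\tilde O(1)$ packets to $O(1)$ jobs. Let $\tau_j$ and $z_j\le\tau_j$ bound the time and the data size of job $j$. These bounds may depend on the steady set and on random functions other than the leaders. Then all but $\tilde O(p)$ of the started jobs are completed. The work cost is $O(\sum\tau_j)+\tilde O(p\max\tau_j+N)$. The same bound with $z_j$ holds for volume.*

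*(b) Suppose the items are taken from a family that is independent of the leaders and has at most $b$ words per source and per destination. Then the exchange costs $O(Nb)+\tilde O(pb+N)$. The final rests have total size $\tilde O(pb)$. An item that has left its rest is in a packet of its destination, unless that node has crashed. Destination $v$ receives at most $r_v=O(Lb)$ words, counting duplicates. Here $\sum r_v=O(Nb)$, and $r_v$ depends only on the steady set and the random functions.*

*Proof.* Fix a set $S$ of at least $\gamma p/2$ PEs. We use (2) with $\lambda=2pL$, which permits a union bound over all $S$. So we may take $S$ to be the steady set.

(a) Only $O(p)$ jobs involve a dead node. Any other job is completed by the first trial whose leader is in $S$. By (2), the jobs that remain after $i$ trials have total time at most $2\beta^i\sum\tau_j+\tilde O(p\max\tau_j)$. The same holds with weights $z_j$, and with weights 1.

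A trial has $O(1)$ supersteps that handle packets. Its other supersteps have demand $\tilde O(N)$. Since $\sum_i\beta^{i/2}=O(1)$, the cost bounds follow.

(b) Let $Z_i$ be the total size of those items of the family for which none of the first $i$ trials has both leaders in $S$. Given the source leaders, $Z_i$ is a sum of independent terms in $[0,b]$, one per destination. Its conditional expectation is again such a sum, with one term per source and mean at most $\beta^iNb$. Applying (2) twice gives
$$Z_i\le4\beta^iNb+6pLb.$$
After $i$ trials the rests have total size at most $Z_i+pb$, where the second term covers dead sources. This bounds the cost and the final rests.

To define $r_v$, count each item once per trial up to the first trial with both leaders in $S$, and in all trials if its source is dead. Finally, an item is acknowledged only after its packet has been delivered. ∎

**Grouping.** Some jobs group at most $b$ distinct objects by identity or by key. They hash the objects into $b$ cells and keep each cell as a balanced search tree. The resulting order does not depend on the order of arrival, and we call it *canonical*. The time exceeds $b$ plus the input size by a factor $O(L)$ in the worst case and $O(1)$ in expectation. Different jobs use independent hash values. By (2) and a union bound over the steady set, grouping will take total time $O(Nb)$.

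## 6 A Shared Memory for Almost All Nodes

We now build a write-once memory. An acknowledged write is never lost, and the adversary can block only $\tilde O(p)$ simultaneous reads, even if they all go to the same location.

A *board* has $k=2^H$ columns, where $32pL\le k\le N$. Resident $i$ supplies a string of at most $z$ words for column $i$ and operates the *cells* $(h,i)$ for $h\in0..H$. A *block* of level $h$ consists of the cells $(h,i)$ with $i$ in an aligned interval of length $2^h$. Its children are the two blocks directly below it.

Let $\theta=1/(4L)$. For $h\ge1$, fix on each such interval a $\Delta$-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most $\theta/3$. Powers of constant-degree expanders give $\Delta=\tilde O(1)$. For each neighbor $i'$ of $i$, we run $h+1$ *wires* from cell $(h-1,i)$ up to its *parent* $(h,i')$. An inner cell of level $h$ thus has $(h+1)\Delta$ wires below it and $(h+2)\Delta$ above it. We need one property.

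> **(E)** Let $U$ have density at most $\theta$ in a block. Then in each child block, at most a fraction $\theta/4$ of the cells have more than $\Delta/2$ wires into $U$.

Indeed, such a cell has more than a fraction $2\theta$ of its neighbors in $U$. By the eigenvalue bound there are at most $(\theta/3)^2|U|/\theta^2\le\theta2^h/9$ such cells.

**Writing.** The *content* of a cell of level 0 is its string, padded to $\Delta$ symbols. Level by level, a cell extends its $(h+1)\Delta$ symbols to $(h+2)\Delta$ symbols with a Reed–Solomon code and sends one symbol up each wire. The content of a higher cell is the list of the symbols it received, with a mark for each missing one. The marks lengthen a symbol by one word per level. Only the contents of level $H$ are kept.

A cell of level $H$ is *acknowledged* once it has stored its content. An acknowledged cell sends an acknowledgment down each wire on which it received a symbol. A lower cell is acknowledged if it gets acknowledgments on all but at most $\Delta/2$ wires. A column is acknowledged if its cell of level 0 is.

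**Reading.** An *outcome* for a cell is either a content or the value *void*. At level $H$ the outcome is the stored content. For a lower cell, suppose that we know outcomes at the upper ends of all but at most $\Delta/2$ wires. Call a wire *empty* if this outcome is void or marks the wire's symbol as missing. If more than $\Delta/2$ wires are empty, the outcome is void. Otherwise we lack at most $\Delta$ symbols and decode the content.

Readers replicate this computation in proportion to their number. For each power of two $g\le2^L$, a cell has a set of $g$ potential *copies*, which are nodes. For $g=1$ the copy is the resident. A reader reads one column and makes up to $L$ attempts, each as follows.

1. For every level $h$ and every $g>1$, the reader activates its sample among the $g2^h$ copies in the block above its column.
2. Active copies of level $H$ ask the resident for the stored content.
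3. Going down the levels, each active copy asks, for each parent and each $g'$, its sample among the $g'$ copies of that parent. It computes an outcome if it can.
4. For each $g$, the reader asks its sample among the $g$ copies of its cell of level 0.

**Lemma 5.** *(a) All but $8pL$ columns are acknowledged and have a live resident.*

*(b) An outcome is either the true content or void. It is void only for a cell that is not acknowledged.*

*(c) Among $R$ simultaneous readers, all but $\tilde O(p)$ obtain an outcome.*

*Writing costs $\tilde O(kz)$, and reading costs $\tilde O((k+R)z)$.*

*Proof.* The costs follow from the description.

(a) Call a cell bad if it is not acknowledged or its resident is dead. Call a block spoiled if more than a fraction $\theta/2$ of its residents are dead. A cell with a live resident and at most $\Delta/2$ wires to bad parents is acknowledged.

Suppose that neither a block nor any of its ancestors is spoiled. By (E) and induction from the top, its bad cells have density at most $\theta/4+\theta/2\le\theta$. At level 0 this means that its only cell is not bad. The maximal spoiled blocks have disjoint intervals, so by (3) they cover at most $2p/\theta=8pL$ columns.

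(b) Use induction from the top. All symbols sent by a cell belong to one codeword, and an empty wire has carried no acknowledgment.

(c) Consider one attempt, made by $R$ live readers. For a block $v$ of level $h$, let $R_v$ count those whose column lies below $v$. Let $g_v$ be the largest power of two not exceeding $\max(1,R_v/2^h)$. The *main* copies in $v$ are those with $g=g_v$. There are $g_v2^h\ge R_v/2$ of them.

Less than a fraction $\eta$ of the main copies are inactive. For $g_v=1$ there are none. Otherwise $R_v\ge g_v2^h$ readers all miss the inactive set, and Lemma 2 applies.

A main copy is *good* if it is live and has an outcome. A cell is *weak* if fewer than half of its main copies are good. A main copy is *unlucky* if its sample misses all good copies of some parent that is not weak.

Let $v'$ be the parent block of $v$. By Lemma 2, each cell of $v'$ makes fewer than $\eta g_{v'}$ copies unlucky, and hence none if $g_{v'}=1$. So $v$ has at most $\eta R_{v'}$ unlucky copies.

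Now call $v$ spoiled if more than a fraction $\theta/4$ of its main copies are dead or unlucky. Suppose that $v$ is not spoiled and that the weak cells of $v'$ have density at most $\theta$. By (E), all but a fraction $\theta/4$ of the cells of $v$ have at most $\Delta/2$ wires to weak parents. Such a cell is weak only if more than half of its main copies are inactive, dead or unlucky. So the weak cells of $v$ have density at most
$$\theta/4+2(\eta+\theta/4)\le\theta.$$
The same estimate holds for the top block, where dead residents have density at most $p/k\le\theta/4$.

Hence a cell of level 0 that lies in or below no spoiled block is not weak. By Lemma 2, at most $\eta R$ readers of such cells miss all good copies.

A spoiled block satisfies $R_v\le32L\cdot(\text{number of dead or unlucky main copies})$. A node is a main copy at most once per level, and there are at most $L$ levels. So the number of live readers left without an outcome is at most
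$$32L\,(pL+2\eta LR)+\eta R\;\le\;32pL^2+R/2.$$
After $L$ attempts, $O(pL^2)$ readers remain. ∎

**Records and posts.** Let $X\ge N$ be a size parameter. At any time there will be $\tilde O(1)$ boards of total size $\tilde O(X)$, as Section 8 verifies. A read operation runs on all boards in parallel. It fails for $\tilde O(p)$ nodes, and it costs $\tilde O(X)$ if $\tilde O(X)$ words are requested.

Suppose that at most $N$ nodes each want to write a *record*, and that a bound $Z$ on the total size is known. For each power of two $z$, we handle the records of size in $(z/2,z]$ as follows. Start with $k=\min(N,2Z/z)$, rounded up to a power of two. While $k\ge32pL$:

1. Each waiting writer sends its record to its sample among the columns of a new board with $k$ columns.
2. A column that receives at most $8d$ records writes their list. If it is acknowledged, it returns a pointer to each of these writers.
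3. We halve $k$.

**Lemma 6.** *All but $\tilde O(p)$ writers obtain a pointer. A read that follows a pointer returns the record or fails. The cost and the size of the new boards are $\tilde O(Z)$.*

*Proof.* Inductively, at most $k$ live writers are waiting, and so at most $2k$ writers in all. At most $k/4$ columns receive more than $8d$ records. Lemma 5(a) excludes at most $8pL\le k/4$ more. By Lemma 2, fewer than $\eta k\le k/2$ live writers miss all other columns. In the end, $O(pL)$ writers are left for each $z$. Pointers lead only to acknowledged columns, so Lemma 5(b) applies. ∎

Resident $i$ *posts* a string by writing it as a record and writing the pointer into column $i$ of a board with $N$ columns. The post is *confirmed* if the resident got a pointer and its column is acknowledged. All but $\tilde O(p)$ simultaneous posts are confirmed.

A read of a post that does not fail returns the string or *absent*. It never returns absent for a confirmed post. Readers may disagree about an unconfirmed post.

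## 7 Finishing Every Job

Consider $N$ *table jobs*. Each makes $O(L)$ accesses to posts and earlier tables and then computes a string. We want a *table* in which any node can look up a result of any job. Different executions of a job may see different inputs, so an entry may have several possible values. We say that it *always* has a property if all these values have it.

Place the jobs at the leaves of a complete binary tree. A *certificate* for a vertex $v$ carries a number, its *debt*, and has one of three forms.

* It is trivial. Its debt is the number of leaves below $v$.
* For a leaf, it is a pointer to a result of the job. Its debt is 0.
* For an inner vertex, it is a pointer to a record with certificates for both children. Its debt is the sum of their debts.

A certificate for the root induces one for every vertex, and the debts on each level sum to the debt of the root. The nodes never agree on a root certificate. Instead, we reduce the debt of many different ones.

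We run phases with $W=1,2,4,\dots$. Each phase ends with the residents posting root certificates. To *consult* for a vertex $v$, a node chooses $d$ posts of the previous phase with fresh coins. It follows each certificate it finds down to $v$, and keeps one of least debt. In the first phase, consulting yields the trivial certificate.

For each vertex $v$ and each power of two $j\le N/W$, a phase has a *team* $(v,j)$ of $jW$ nodes, called *workers*. The team $(\text{root},N/W)$ consists of the residents, and each starts with a certificate obtained by consulting. Any other worker starts when it is called with a certificate of debt at most $j$. If there are several calls, it uses any one of them.

A worker at a leaf executes the job and writes the result. A worker at an inner vertex does the following for each child $v'$.

1. It reads the certificate for $v'$ induced by its own, consults for $v'$, and keeps the better of the two.
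2. If the debt is positive, it rounds the debt up to a power of two $j'\le j$. It calls its sample in team $(v',j')$ with this certificate.
3. It keeps the best among this certificate and the answers.

It then writes a record with the two certificates. Every worker returns its new certificate to all its callers, and root workers post theirs.

A worker gives up if a read or write fails. Call a worker *faulty* if it is dead or gives up. A phase has $\tilde O(1)$ memory operations. So a known number $E=\tilde O(p)$ bounds both the faulty workers and the unconfirmed posts in a phase. We have $N\ge64E$.

We stop after the first phase with $W>4E$. A *lookup* consults for a leaf and reads the result.

**Lemma 7.** *Every lookup that does not fail returns the result of some execution of its job. Among simultaneous lookups, $\tilde O(p)$ fail.*

*Suppose every execution of job $i$ reads and writes at most $z_i$ words and takes time at most $\tau_i$. Suppose also that $Z=N+\sum z_i+p\max z_i=\tilde O(X)$, and that bounds on the sums and maxima are known. Then the table occupies $\tilde O(Z)$ words. Its volume cost is $\tilde O(X)$, and its work cost is $\tilde O(X+\sum\tau_i+p\max\tau_i)$.*

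*Proof.* We show by induction that phase $W$ leaves at least $N/4$ confirmed posts of debt at most $4E/W$.

*Consulting.* Let $W\ge2$, and let $G$ be the set of such posts from the previous phase. Let $\bar c(v)$ be twice the average debt at $v$ over $G$. On each level, the values $\bar c(v)$ sum to at most $16E/W$.

By Markov's inequality, at least $N/8$ posts in $G$ have debt at most $\bar c(v)$ at $v$. This set is determined before the coins are tossed. Each of the $d$ proposed samples misses it with probability at most $(7/8)^d$. So, with high probability, every consultation that does not fail yields debt at most $\bar c(v)$. In particular, root workers start with debt at most $16E/W\le N/W$, as required.

*Progress.* Let $A(v)$ be $4/W$ times the number of faulty workers at $v$ and below. Call a worker at $v$ *reliable* if it is not faulty and, if started, returns debt at most $A(v)$. We claim:

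> If $j>A(v)$, then at least half of team $(v,j)$ is reliable.

Fewer than $jW/4$ members of such a team are faulty. This proves the claim for a leaf.

For an inner vertex, consider a started worker that is not faulty, and a child $v'$. If the worker makes no call for $v'$, or if $j'\le A(v')$, it already has debt at most $A(v')$ there. Otherwise half of team $(v',j')$ is reliable by induction. The worker then obtains debt at most $A(v')$ unless its sample misses that half.

By Lemma 2, fewer than $\eta j'W$ names miss it. Summing over both children and all $j'\le j$ excludes at most $4\eta jW\le jW/4$ workers. All others that are started and not faulty return debt at most $\sum_{v'}A(v')\le A(v)$. This proves the claim.

At the root we have $A\le4E/W<N/W$. So at least $N/2-E\ge N/4$ posts of debt at most $4E/W$ are confirmed. After the last phase their debt is 0. By the argument on consulting, a lookup that does not fail finds a result.

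*Cost.* The first phase uses at most $N$ workers per level and executes each job at most once. In a later phase, a team $(v,j)$ below the root is called only if $j<2\bar c(v)$. So at most $4\bar c(v)W$ workers start at $v$, and at most $64E$ on each level below the root. In particular, such a phase has at most $64E$ executions of jobs. The bounds now follow from Lemmas 5 and 6. ∎

## 8 Establishing the Postcondition

### 8.1 Safe Arrays

We fix eight partitions of $1..N$ into *groups* of size $q$, with the following property.

> **(P)** In every set of $s\le N/(2^{14}q^2)$ indices, at least half the indices lie in a group that contains no other index of the set.

Such partitions exist. Choose them at random and place the indices of a given set one at a time. Each of the $8s$ placements hits an occupied group with probability at most $2sq/N$. A violation needs at least $2s$ such hits. So a violation occurs with probability at most
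$$\sum_{s\ge1}\binom Ns2^{8s}(2sq/N)^{2s}\le\sum_{s\ge1}(e/16)^s<1.$$

Let $x=(x_1,\dots,x_N)$ be an array of strings, each padded to $b\ge q^2$ words. The *check* of a group is the XOR of its strings.

**Definition.** The array $x$ is *safe with packet size $b$* if all but $\tilde O(p)$ residents $u$ hold $x_u$ as a packet, and a table of size $\tilde O(Nb/q)$ contains the $8N/q$ checks. The two $\tilde O$-bounds are the ones that Lemma 9 establishes.

In (A4), the input elements are divided arbitrarily among the strings of a safe array with packet size $O(m_1/N+\hat m_1q^2)$. By (P), a safe array determines all its strings.

From now on let $X=Nb/q$. Then $X\ge Nq$, $X\ge pq^2b$, and $\tilde O(X)=O(Nb)$.

### 8.2 Recovering Lost Packets

Suppose $x$ is safe with packet size at most $b$. Suppose also that all but $\tilde O(p)$ residents hold a *note* of at most $b$ words, and that the notes have total size $\tilde O(pqb)$. For each $u$ we want to obtain either its note or $x_u$. The difficulty is that the adversary can destroy the packets needed for a recovery while we collect them.

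We use rounds $0..L$. In round 0, each resident posts its note. A resident *drops out* for good if it cannot produce what it should post, or if its post is not confirmed. It still operates its cells on the boards. After each round, every resident that has not dropped out signals the members of its groups. A resident that misses a signal posts its own string of $x$ in the next round.

We then build tables $T_0,\dots,T_L$. The entry $T_0[u]$ is $x_u$ if the job finds it among the posts of $u$, and $\bot$ otherwise.

Given $T_{k-1}$, we put a binary *sum tree* over each group and evaluate these trees with $O(\log q)$ tables. An entry is the XOR of its two children, or $\bot$ if a child is $\bot$.

The job for $T_k[u]$ first looks up $T_{k-1}[u]$. If this is $\bot$, it looks up the siblings along the paths from $u$ in its eight sum trees. If none of the siblings in some tree is $\bot$, it looks up the check of that group and computes $x_u$. Otherwise it returns $\bot$.

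In a final table, job $u$ reads the post of $u$ from round 0. It returns the note if it is present, and $T_L[u]$ otherwise, with a tag that says which.

**Lemma 8.** *Entry $u$ of the final table is always the note of $u$ or $x_u$. The second case is possible for only $\tilde O(p)$ indices. The cost is $\tilde O(X)$.*

*Proof.* Let $F_i$ be the set of residents that have crashed or dropped out when the posting of round $i$ ends. Then $|F_L|=\tilde O(p)\le N/(2^{14}q^2)$.

Repeated use of (P) splits $F_L$ into layers $P_1,\dots,P_L$. Each $u\in P_k$ has a group whose other members in $F_L$ all lie in earlier layers.

We claim that $T_k[u]$ is always $x_u$ for $u\in P_k\cap F_{L-k}$. Let $u'$ be another member of that group. It gets no signal from $u$ after round $L-k$. So either its string is confirmed in the next round, or $u'\in F_{L-k+1}$. In the second case, $u'\in P_{k'}\cap F_{L-k'}$ for some $k'<k$, and induction applies. In both cases $T_{k-1}[u']$ is always $x_{u'}$. This proves the claim.

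A note is absent only for $u\in F_0$. By the claim, $T_L[u]$ is then always $x_u$.

For the cost, note that the signals take $\tilde O(Nq)$ words. Let $U_0$ be the set of residents that post their strings. Each shares a group with a dead node or a node in $F_L$, so $|U_0|=\tilde O(pq)$.

Obtain $U$ from $U_0$ by repeatedly adding an index that is the only missing member of some group. An entry $T_k[u]$ can differ from $\bot$ only if $u\in U$. Each addition completes a new group, and $U$ contains at most $8|U|/q\le|U|/2$ complete groups. Hence $|U|\le2|U_0|$.

A decoding job handles more than $O(L)$ words only if one of its groups meets $U$. So each decoding table has $\tilde O(pq^2)$ such jobs, with $O(Lb)$ words each. The final table adds only the notes and $\tilde O(p)$ strings. Lemma 7 applies because $pq^2b\le X$. ∎

### 8.3 Shuffling Safe Arrays

Let a deterministic function $f$ turn $x_u$ into a list of items with source $u$. Let $I_v$ be the list of items with destination $v$, in canonical order. Let $y_v=f'(I_v)$ for a deterministic function $f'$. We want to make $y$ safe.

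For $h\in0..\log N$, a *bundle* of level $h$ is the set of items that have given first $h$ bits of the destination and given last $\log N-h$ bits of the source. The bundles of level 0 are the lists $f(x_u)$, and those of the last level are the lists $I_v$. We assume that every bundle has at most $b$ words.

**Forwarding.** Suppose that the notes in Lemma 8 are sublists of the lists $f(x_u)$. After applying the lemma, we build a table whose entry $u$ is the note or $f(x_u)$. We then build one table per level of bundles. Each job looks up the two bundles of the previous level that cover its own, and keeps the items that belong to it. The last table $J$ has the following property.

> **(J)** $J[v]$ is always a subset of $I_v$. It can lack an item only if the source has a note that omits this item.

All possible entries consist of items from the notes and from $\tilde O(p)$ complete lists. These items have total size $\tilde O(pqb)$, and each lies in one bundle per level. So Lemma 7 applies.

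**The algorithm.** The first three stages compute almost all of $y$. The last three compute all its checks.

1. Packet jobs compute the lists $f(x_u)$. An exchange sends the items to their destinations.
2. We run forwarding with the rests as notes.
3. Resident $v$ looks up $J[v]$ and packs it. A packet job merges it with the packets from the exchange, removes duplicates, and produces $I_v$ and $y_v$.
4. Packet jobs compute the checks of $y$. Their owners post them, and notify the group if the post is confirmed. A resident with eight notifications posts the word *done*. If that post is confirmed, the resident is *retired*.
5. Retired residents send their lists $I_v$ back to the sources by an exchange. A packet job at each source computes a new note, consisting of the items that did not come back. We run forwarding with these notes and obtain a table $J'$.
6. We build a table $Y$. Job $v$ reads the *done* post of $v$. If it is present, the job returns $\bot$. Otherwise it orders $J'[v]$ canonically and applies $f'$. We then build the sum trees over $Y$. In the last table, the job for a group returns the posted check if it is present, and the root of the group's sum tree otherwise.

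Finally we discard everything except the last table and the packets $y_v$.

Stage 5 is needed because the sources of a lost list $I_v$ are not known. It makes the sources report those items without anybody deciding which lists are lost.

**Lemma 9.** *Let $x$ be safe with packet size at most $b$, and let all bundles have at most $b$ words. Let all $y_v$ have at most $b'$ words, where $q^2\le b'\le b$. Suppose the evaluations of $f$ and $f'$ take total time at most $\tau$, and at most $\hat\tau\ge b$ each. Then the algorithm makes $y$ safe with packet size $b'$. It uses $\tilde O(1)$ supersteps. Its volume cost is $O(Nb)$, and its work cost is $O(\tau+Nb)+\tilde O(pq\hat\tau)$.*

*Proof.* By Lemma 4, all but $\tilde O(p)$ sources hold a rest after Stage 1, and the rests have total size $\tilde O(pb)$. So they qualify as notes.

An item omitted from a rest has reached its destination. By (J), every job completed in Stage 3 therefore sees exactly the items of $I_v$. All but $\tilde O(p)$ lookups and packet jobs succeed, so all but $\tilde O(p)$ residents hold $y_v$. This bound does not depend on how many packets of $x$ were missing. Hence losses do not accumulate over steps.

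In Stage 4, all but $\tilde O(p)$ checks are confirmed, and so all but $\tilde O(pq)$ residents retire. The notes of Stage 5 contain only items whose destination is not retired and items left in the rests of the second exchange. Their total size is $\tilde O(pqb)$, as required.

If $v$ is not retired, no note omits an item of $I_v$. By (J), $J'[v]$ is then always all of $I_v$. Job $v$ of table $Y$ applies $f'$ only if it finds the post absent, and then $v$ is not retired. So $f'$ is applied only to complete lists, and to $\tilde O(pq)$ different ones. In particular, $Y[v]$ is always $y_v$ or $\bot$.

Now consider a job of the last table. A posted check is correct, whether confirmed or not. If the job finds the check absent, the post was not confirmed, and no member of the group has posted *done*. Then $Y[v]$ is always $y_v$ for every member $v$, and the root of the sum tree is the check. Thus every entry is always the correct check. By Lemma 7, this table has size $\tilde O(N+Nb'/q+pb')=\tilde O(Nb'/q)$.

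The algorithm builds $O(L^2)$ tables and has $O(L)$ rounds of posts. Each handles $\tilde O(X)$ words. So there are indeed $\tilde O(1)$ boards of total size $\tilde O(X)$. Together, these parts have volume cost $\tilde O(X)=O(Nb)$ and work cost $\tilde O(X+pq\hat\tau)$.

The remaining parts are $O(1)$ applications of Lemma 4. Their jobs have total size $O(Nb)$ and total time $O(\tau+Nb)$, including grouping. Each job has size $\tilde O(qb)$ and takes time $\tilde O(q\hat\tau)$. This gives the stated costs. ∎

### 8.4 Proof of Theorem 1

Let the input of a MapReduce step be safe with packet size $b_0$. Its strings are determined by the original input and by earlier random functions, and not by the crashes. They are therefore independent of the new random functions of this step. We apply Lemma 9 twice.

In the first application, $f$ hashes the position of each input element to a destination, and $f'$ removes the item headers. A bundle of level $h$ draws on $2^h$ sources and contains each of their items with probability $2^{-h}$. By (2) with $\lambda=4L$, all bundles have size $O(b_0+\hat mL)$. Also by (2), each new string has size and mapper output $O(m/N+\hat mL)$, and mapping time $O(w/N+\hat wL)$.

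In the second application, $f$ applies $\mu$ and hashes each key to a destination. The function $f'$ groups by key and applies $\rho$. Keys are hashed independently, and each contributes $O(\hat m)$ words. By (2), all bundles and output strings have size $O(m/N+\hat mL)$. The calls of $\rho$ at one destination take time $O(w/N+\hat wL)$.

In both applications we can thus take
$$b'=\Theta(m/N+\hat mq^2),\qquad b=\Theta(b_0+b'),\qquad\tau=O(w+Nb),\qquad\hat\tau=\tilde O(w/N+\hat w+b).$$
Since $N=\Theta(pq^3)$, the volume cost is
$$O(Nb)=O(Nb_0+m+p\hat mq^5).$$
Using $m=O(w)$ and $\hat m=O(\hat w)$, the work cost is
$$O(w+Nb)+\tilde O(pq\hat\tau)=O(Nb_0+w+p\hat wq^5).$$

Charge the term $Nb_0$ to the previous step, whose output has packet size $b_0$. For the first step it is covered by (A4). Lemma 3 now gives (1) with $c=5a$. ∎

## 9 Conclusions and Future Work

Given polylogarithmic slack and assumptions (A1)–(A4), a machine that loses most of its PEs to an adaptive adversary executes MapReduce within a constant factor of the optimal work and communication. Two features make this possible. The number of failing nodes is bounded independently of the number in use, so exact recovery concerns only a small part of the data. Also, recovery needs no machine-wide agreement, because all the views the nodes may have lead to the same checks.

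Slow computation is covered as well. A PE that misses the deadline of a superstep can stop, and it then counts as crashed in (A1).

We have not optimized the exponent $c$, and the algorithm is not practical as it stands. The right factor on $\hat w$ lies between $\log p/\log\log p$ and $L^c$. We do not know whether any factor on $\hat m$ is necessary. Unlike the algorithm of [19], ours needs bounds on the four parameters in advance, and removing this requirement without consensus is open. Other open directions are explicit replacements for the fixed graphs, message startup costs, unreliable links, and external memory.
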